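# Bounded Disturbance Amplification for Mass Chains with Nonlinear Springs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a chain of $N$ identical masses attached to a movable point. Each link is a nonlinear spring in parallel with a linear damper and, optionally, an inerter. The spring law is odd, its stiffness varies monotonically between two positive values as the deformation grows, and its first nonlinear term has odd order $p\ge3$. Each intermass displacement is measured by its largest root-mean-square value over one transit time of the chain. Two results are proved for disturbances below a threshold that does not depend on $N$. First, the worst response to a disturbance of peak velocity $V$ has exact order $\min\{NV,V^{1/p}\}$. It is therefore bounded in $N$, whereas with linear springs it grows at least linearly. Second, in the generic case $p=3$, the response is at most a constant times the peak displacement of the movable point, with a constant independent of $N$.

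## I. Introduction

The subject of this paper is the effect of spring nonlinearity on disturbance amplification in a long chain of masses. Such a chain models a multi-storey building on moving ground, where the intermass displacements are the inter-storey drifts. It also models a vehicle platoon under symmetric bidirectional control. In both cases one wants bounds that do not deteriorate as the chain grows.

For linear links with positive static stiffness, the gain to the vector of all intermass displacements is unbounded in $N$ [1], [2]. Yamamoto and Smith [3] proved that, for a broad class of passive links, the $\mathcal H_\infty$-norm from the ground displacement to each individual intermass displacement is nevertheless bounded in $N$. Pates and Yamamoto [4] developed this into a design method with explicit bounds for the first link.

These results rely on exact linearity. The fundamental mode has a damping ratio of order $1/N$, while a cubic term changes the stiffness by a fraction of order $a^2$ at amplitude $a$. For any fixed amplitude, the nonlinearity therefore outweighs the damping once the chain is long enough. A perturbation argument cannot decide whether boundedness survives.

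Hao and Barooah [5] proved asymptotic stability of chains with odd nonlinear links for each $N$, but studied the scaling of their amplification only by simulation. Uniform bounds for nonlinear platoons are known when every vehicle also receives a reference signal [6]. Impossibility results are known for homogeneous discrete-time controllers when disturbances act on all vehicles [7]. We know of no earlier bound, uniform in $N$, for the nonlinear chain studied here.

We treat symmetric hardening and softening springs (Assumption 1), measure drift in a root-mean-square (RMS) sense, and restrict the disturbance by a threshold independent of $N$. Theorem 6 shows that boundedness from the ground displacement survives a cubic nonlinearity. Theorem 5 shows that the nonlinear chain has a further property which the linear chain lacks: a bound on the ground *velocity* alone bounds every drift uniformly in $N$. The worst drift has exact order $\min\{NV,V^{1/p}\}$.

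Physically, long waves steepen and pass their energy to short waves, which the dampers absorb. Nonlinear saturation of resonance has been studied for periodic forcing of gas columns and elastic layers by formal expansions, computation and experiment [8]–[11]. For inviscid conservation laws, Glimm and Lax [12] proved decay rates for small solutions of genuinely nonlinear systems. That hypothesis fails at the rest state of an odd spring. Chen and Frid [13] obtained decay without a rate from compactness.

Our proof draws on several known ideas. Determinants of two conservation laws come from compensated compactness, due to Tartar [14] and DiPerna [15]. Their quantitative use through an interaction functional follows the approach of Golse and Perthame [16] for scalar equations. The correction to the energy is of the type introduced by Kanel' [17]. The main new step is a finite sum of such determinants that is positive at every nonzero state and is compatible with both ends of the chain.

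Section II gives the assumptions and background, and Section III describes the model. Section IV derives an energy inequality. Section V contains the main results and an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Passive links with a nonlinear spring

A link with deformation $\delta$ carries the force $f(\delta)+c\dot\delta+b\ddot\delta$, with damping $c>0$ and inertance $b\ge0$. For linear $f$ this covers the two layouts compared in [3]. Units are chosen so that each mass is $1$ and $f'(0)=1$.

**Assumption 1.** The function $f\in C^2(\mathbb R)$ is odd. The stiffness $f'$ is monotone on $[0,\infty)$ and has a limit in $(0,\infty)$. For some odd integer $p\ge3$ and some $\beta\ne0$,
$$f''(u)/u^{p-2}\to p(p-1)\beta\qquad(u\to0).$$

Thus $f(u)=u+\beta u^p+o(|u|^p)$. A real-analytic $f$ with the first two properties has the third unless it is linear. Assumption 1 is in force except where $f$ is stated to be linear.

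### B. Background on conservation laws

Long waves in the undamped chain obey $u_t=v_x$, $v_t=f(u)_x$. A *pair* $\Pi=(\eta,\psi)$ consists of two $C^1$ functions of $U=(u,v)\in\mathbb R^2$ that vanish at the origin and satisfy
$$\psi_u=f'(u)\eta_v,\qquad \psi_v=\eta_u. \tag{1}$$
These relations give $\eta_t=\psi_x$ for smooth waves. We use only (1), and make no continuum approximation.

A pair is called *linear* if it is a linear combination of $(u,v)$ and $(v,f(u))$. It is called *quadratic* if $\nabla\eta$ is globally Lipschitz and vanishes at the origin. A quadratic pair is $O(|U|^2)$ and its gradient is $O(|U|)$, on all of $\mathbb R^2$. The *bracket* of two pairs is
$$[\Pi,\Pi^*]=\eta\psi^*-\eta^*\psi .$$

## III. Problem Formulation

### A. General notation

We write $X\lesssim Y$ if $X\le CY$ with a positive constant $C$ depending only on $f,c,b$. We write $X\asymp Y$ if also $Y\lesssim X$. Sums over $i$ run from $1$ to $N$. For $n\ge2$ let
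$$m_n(U)=\min\{|U|^n,|U|^2\}.$$
The peak value of a signal $y$ is $\|y\|_\infty$, and
$$\|y\|_{[N]}=\sup_t\Big(\frac1N\int_t^{t+N}|y(\tau)|^2d\tau\Big)^{1/2}.$$
The window length $N$ is the time a small long wave takes to cross the chain. This norm dominates the long-run RMS value. Finally, $s$ is the Laplace variable and $j=\sqrt{-1}$.

### B. Chain model

Let $x_0$ be the displacement of the movable point, $x_i$ that of the $i$th mass, and $\delta_i=x_i-x_{i-1}$. For $i=1,\dots,N$,
$$\ddot x_i=\Phi_{i+1}-\Phi_i,\qquad \Phi_i=f(\delta_i)+c\dot\delta_i+b\ddot\delta_i,\qquad \Phi_{N+1}=0. \tag{2}$$
We assume that $x_0\in C^2(\mathbb R)$ and that all signals vanish for $t\le0$. Solutions exist for all time because $f$ is globally Lipschitz. The worst response to a given peak velocity is
$$\Gamma_N(V)=\sup\big\{\|\delta_i\|_{[N]}:\ 1\le i\le N,\ \|\dot x_0\|_\infty\le V\big\}.$$

It will be useful to allow additional continuous link forces $r_i(t)$. We therefore study
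$$\begin{aligned}
\dot u_i&=v_i-v_{i-1},& q_i&=v_i+b(\dot u_i-\dot u_{i+1}),\\
\dot q_i&=\sigma_{i+1}-\sigma_i,& \sigma_i&=f(u_i)+c\dot u_i+r_i,
\end{aligned}\tag{3}$$
with $u_{N+1}=\sigma_{N+1}=0$. System (2) is the case $u_i=\delta_i$, $v_i=\dot x_i$, $r_i=0$. Define
$$U_i=(u_i,q_i)\quad(1\le i\le N),\qquad \tilde U_i=(f^{-1}(\sigma_{i+1}),v_i)\quad(0\le i\le N),$$
$$\|U\|^2=\sum_i|U_i|^2,\qquad d_i=|\tilde U_i-U_i|+|\tilde U_{i-1}-U_i|,$$
$$D=v_0^2+\sum_i\big(\dot u_i^2+(u_{i+1}-u_i)^2+r_i^2\big).$$

## IV. Energy Balance of the Interconnection

We first show that $D$ acts as a dissipation rate for a modified energy.

**Theorem 1.** There are a function $E\asymp\|U\|^2$ of the state, a constant $c_1>0$ independent of $N$, and weights $\ell_i\ge0$ with $\sum_i\ell_i\le1$, such that along (3)
$$\dot E+c_1D\lesssim J:=v_0^2+\sum_ir_i^2+|v_0|\sum_i\ell_i|u_i|. \tag{4}$$
Moreover,
$$\sum_id_i^2\lesssim D,\qquad \max_i|U_i|^2\lesssim\|U\|\sqrt D,\qquad \|U\|^2\lesssim N^2D. \tag{5}$$

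*Proof.* Let $H_N$ be the second-difference matrix with end conditions $y_0=0$, $y_{N+1}=y_N$. It is symmetric, with spectrum in $[-4,0]$. Let $\varphi$ solve
$$\varphi_i=b(\varphi_{i+1}-2\varphi_i+\varphi_{i-1}),\qquad\varphi_0=1,\quad\varphi_{N+1}=\varphi_N,$$
and put $\ell_i=\varphi_{i-1}-\varphi_i$. If $b=0$, then $\ell_1=1$ and the other weights vanish. If $b>0$, recursion backwards from $i=N$ shows that all $\varphi_i$ and $\ell_i$ have the same sign, which is that of $\varphi_0$. In both cases $\ell_i\ge0$ and $\sum_i\ell_i\le1$.

With $\tilde v_i=v_i-v_0\varphi_i$ we have $q=(I-bH_N)\tilde v$. Hence
$$E_0=\tfrac12q^{\mathrm T}\tilde v+\sum_i\int_0^{u_i}f\asymp\|U\|^2 .$$
Let $E_1=-\sum_iq_i(u_{i+1}-u_i)$. Summation by parts gives
$$\dot E_0=-\sum_i(c\dot u_i+r_i)\dot u_i-v_0\sum_i\ell_i\sigma_i,$$
$$\dot E_1=-\sum_i(\sigma_{i+1}-\sigma_i)(u_{i+1}-u_i)+\sum_i\dot u_i^2+v_0\dot u_1+b\sum_i(\dot u_{i+1}-\dot u_i)^2 .$$
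Since $f'$ has a positive lower bound, Young's inequality gives (4) when $E$ is $E_0$ plus a small fixed positive multiple of $E_1$.

The first bound in (5) follows from the definitions. For the second, note that $|U_{i+1}-U_i|\le d_i+d_{i+1}$, $|u_N|\le d_N$ and $|q_1|\le|v_0|+d_1$. Telescope $u_i^2$ from $i=N$ and $q_i^2$ from $i=1$, and apply the Cauchy–Schwarz inequality. The third bound follows from the second. ∎

## V. Intermass Displacements

At mean-square amplitude $\varepsilon^2$, (5) guarantees a dissipation rate of order only $\varepsilon^2/N$. We will show that, under weak forcing, the nonlinearity also enforces an average rate of order $\varepsilon^{p+1}$, whatever the value of $N$.

### A. A positive sum of brackets

**Theorem 2.**

1. For $n=2$ and for $n=p+1$ there is a quadratic pair with $\psi\asymp m_n$ on $\mathbb R^2$.
2. There is a finite list of ordered couples $(\Pi,\Pi^*)$ such that
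$$\sum[\Pi,\Pi^*]\gtrsim m_{p+2}\quad\text{on }\mathbb R^2,$$
and every couple has the following properties:
   - (a) each member is linear or quadratic, and at least one is quadratic;
   - (b) $\psi(u,0)=0$ for all $u$;
   - (c) either $\psi^*(0,v)=0$ for all $v$, or both members are quadratic and $|\psi^*|\lesssim m_{p+1}$.

*Proof.* See Appendix A. ∎

Properties (b) and (c) correspond to the attached end and the free end of the chain.

### B. Bounds on time averages

Fix a time interval of length $T$. An overbar denotes the average over this interval, and $\langle g\rangle=N^{-1}\sum_i\overline{g(U_i)}$.

**Theorem 3.** There is $\varepsilon_0\in(0,1]$, independent of $N$, with the following property. Suppose that $0<\varepsilon\le\varepsilon_0$, and that $E\le N\varepsilon^2$ and $|v_0|\le V\le\varepsilon$ on the interval. Put
$$R=\overline D+N\varepsilon^2/T+\varepsilon V.$$
Then, for every $i$,
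$$\overline{|U_i|^2}\lesssim\varepsilon^2+R,\qquad \overline{m_{p+1}(U_i)}\lesssim\varepsilon^{p+1}+R, \tag{6}$$
and
$$\varepsilon^{-1}\langle m_{p+2}\rangle\lesssim R+\varepsilon^{p+2}. \tag{7}$$

*Proof.* Take a linear or quadratic pair, and regard $\psi$ as a function of $(f(u),v)$. By (1), its gradient in these variables is $(\eta_v,\eta_u)$, which is Lipschitz. Taylor expansion about $U_i$ and (3) give
$$\frac d{dt}\eta(U_i)=\psi(\tilde U_i)-\psi(\tilde U_{i-1})+O(d_i^2). \tag{8}$$
Also $\sum_i|\eta(U_i)|\lesssim N\varepsilon$ for a linear pair, and $\sum_i|\eta(U_i)|\lesssim N\varepsilon^2$ for a quadratic pair.

Apply (8) to a pair from part 1 of Theorem 2. Summing between two indices $i,l$ and averaging in time gives
$$\big|\overline{\psi(\tilde U_i)}-\overline{\psi(\tilde U_l)}\big|\lesssim R.$$
Now average over $l$, and use $m_n(U+U')\lesssim m_n(U)+|U'|^2$. For $1\le i\le N$ and $n\in\{2,p+1\}$ we obtain
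$$\overline{m_n(U_i)}+\overline{m_n(\tilde U_i)}\lesssim\langle m_n\rangle+R. \tag{9}$$
The case $n=2$ gives the first bound in (6).

Next take a couple from part 2 of Theorem 2, and let
$$Q=\sum_{1\le l\le i\le N}\eta(U_l)\eta^*(U_i).$$
By (a), $|Q|\lesssim N^2\varepsilon^3$. By (8),
$$\begin{aligned}\dot Q={}&\sum_i\big(\eta^*(U_i)\psi(\tilde U_i)-\eta(U_i)\psi^*(\tilde U_{i-1})\big)\\&-\psi(\tilde U_0)\sum_i\eta^*(U_i)+\psi^*(\tilde U_N)\sum_i\eta(U_i)+O(N\varepsilon D).\end{aligned}\tag{10}$$
The first sum differs from $-\sum_i[\Pi,\Pi^*](U_i)$ by at most a constant times
$$\sum_i\Big((|U_i|^2+|U_i|^3)d_i+(|U_i|+|U_i|^2)d_i^2\Big).$$
This is $O(N\varepsilon D)$. Indeed, $|U_i|+|U_i|^2\lesssim N\varepsilon$, and (5) gives
$$\sum_i|U_i|^2d_i\lesssim\|U\|\sqrt D\,\sqrt{ND},\qquad \sum_i|U_i|^3d_i\lesssim\|U\|^2D.$$

By (b), $|\psi(\tilde U_0)|\lesssim|v_0|$ if $\Pi$ is linear, and $|\psi(\tilde U_0)|\lesssim|v_0||\tilde U_0|$ if $\Pi$ is quadratic. By (a), the second term of (10) is therefore
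$$O\big(N\varepsilon|v_0|(\varepsilon+|U_1|+d_1)\big).$$
Its average is $O(N\varepsilon R)$, by the first bound in (6) and $V^2\le\varepsilon V\le R$. The first coordinate of $\tilde U_N$ is zero, so by (c) the third term of (10) is $O(N\varepsilon^2m_{p+1}(\tilde U_N))$.

Average (10), divide by $N\varepsilon$, and sum over the couples. With $X=\varepsilon^{-1}\langle m_{p+2}\rangle$, this gives
$$X\lesssim R+\varepsilon\,\overline{m_{p+1}(\tilde U_N)}.$$
Since $m_{p+1}\le\varepsilon^{p+1}+\varepsilon^{-1}m_{p+2}$, the right side of (9) for $n=p+1$ is at most $\varepsilon^{p+1}+X+R$. Hence $X\lesssim R+\varepsilon^{p+2}+\varepsilon X$. For small $\varepsilon_0$ this proves (7), and (9) then gives the second bound in (6). ∎

**Theorem 4.** There are $\theta>0$ and $\varepsilon_1>0$, independent of $N$, with the following property. Let $0<\varepsilon\le\varepsilon_1$ and
$$\Lambda=\varepsilon^{p+1}+\varepsilon^2/N .$$
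Suppose a solution of (3) vanishes for $t\le0$ and satisfies, at all times,
$$|v_0|\le\theta\Lambda/\varepsilon,\qquad r_i^2\le\rho_i\big(m_{p+1}(U_i)+\varepsilon^{p+1}\big),$$
where the $\rho_i\ge0$ are constants with $\sum_i\rho_i\le\theta$. Then $E<N\varepsilon^2$ at all times, and for every $i$
$$\|U_i\|_{[N]}\lesssim\varepsilon,\qquad \limsup_{T\to\infty}\frac1T\int_0^Tm_{p+1}(U_i)\,dt\lesssim\Lambda. \tag{11}$$

*Proof.* Let $\theta\le\frac12$ and $\varepsilon_1\le\varepsilon_0$. Implied constants in this proof do not depend on $\theta$. Put $V=\theta\Lambda/\varepsilon$. Since $\Lambda\le2\varepsilon^2$, we have $V\le\varepsilon$ and $V^2\le2\theta^2\Lambda$.

On any interval where $E\le N\varepsilon^2$, (6) gives
$$\overline J\lesssim V^2+\theta(\varepsilon^{p+1}+R)+V(\varepsilon^2+R)^{1/2}\lesssim\theta(\Lambda+R).$$
By (4), $\overline D\lesssim\overline J+N\varepsilon^2/T$. For small $\theta$ it follows that
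$$R\lesssim\theta\Lambda+N\varepsilon^2/T,\qquad \overline J\lesssim\theta(\Lambda+N\varepsilon^2/T). \tag{12}$$

Suppose $E$ first reaches $N\varepsilon^2$ at time $t_1$. Take the interval $[t_1-T,t_1]$ with $T=\theta^{-1/2}N\varepsilon^2/\Lambda$. By (12),
$$R\lesssim\sqrt\theta\,\Lambda,\qquad T\overline J\lesssim\sqrt\theta\,N\varepsilon^2 .$$
Integrating (4) up to $t_1$ shows, for small $\theta$, that $E\ge N\varepsilon^2/2$ on the whole interval.

This has two consequences. First, $\overline D\gtrsim\varepsilon^2/N$ by (5). Second, $\langle|U|^2\rangle\gtrsim\varepsilon^2$. The inequality
$$|U|^2\le(\tau\varepsilon)^2+(\tau\varepsilon)^{-p}m_{p+2}(U),$$
with $\tau$ a small constant, then gives $\langle m_{p+2}\rangle\gtrsim\varepsilon^{p+2}$. Combining both consequences with (7),
$$\Lambda\lesssim R+\varepsilon^{p+2}\lesssim(\sqrt\theta+\varepsilon)\Lambda .$$
This is impossible when $\theta$ and $\varepsilon_1$ are small.

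Thus $E<N\varepsilon^2$ always, and (12) holds on every interval. Taking $T=N$ and $T\to\infty$ in (6) gives (11). ∎

### C. Uniform bounds on disturbance amplification

We now state the two main results for the chain (2).

**Theorem 5.** Under Assumption 1 there is $V_0>0$, depending only on $f,c,b$, such that for all $N\ge1$ and $0<V\le V_0$,
$$\Gamma_N(V)\asymp\min\{NV,\ V^{1/p}\}.$$
If instead $f$ is linear, then $\Gamma_N(V)\gtrsim NV$ for all $N$ and $V$.

*Proof.* Let $V_0=\theta\varepsilon_1^p$, and define $\varepsilon>0$ by
$$V=\theta(\varepsilon^p+\varepsilon/N). \tag{13}$$
Then $\varepsilon\le\varepsilon_1$ and $\varepsilon\asymp\min\{NV,V^{1/p}\}$. Theorem 4 with $r_i=0$ gives the upper bound. The lower bounds are proved in Appendix B. ∎

In particular, consider analytic odd springs whose stiffness is monotone on $[0,\infty)$ with a finite positive limit. Among these, $\sup_N\Gamma_N(V)$ is finite for some $V>0$ if and only if the spring is nonlinear.

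**Theorem 6.** Suppose Assumption 1 holds with $p=3$. There are $a_0>0$ and $C$, depending only on $f,c,b$, such that $\|x_0\|_\infty\le a_0$ implies
$$\|\delta_i\|_{[N]}\le C\|x_0\|_\infty\qquad\text{for all }N\ge i\ge1 .$$

*Proof.* See Appendix C. ∎

Theorem 6 places no restriction on the velocity or the frequency content of $x_0$. For a linear chain, an inequality of this form applied to sinusoids bounds the $\mathcal H_\infty$-norm by $\sqrt2\,C$. It is thus a nonlinear counterpart of [3, Theorem 7] for the present links.

### D. Example

Let $f(u)=ku+(1-k)\tanh u$ with $k>0$. The spring softens for $k<1$ and hardens for $k>1$. For every $k\ne1$, Assumption 1 holds with $p=3$.

Drive the chain at its fundamental frequency, using the input of Appendix B with $V=a/N$ and $a$ fixed. The peak ground displacement is $O(a)$. For $k=1$, the largest drift $\max_i\|\delta_i\|_{[N]}$ is at least a constant times $a$, for every $N$. For $k\ne1$, however close to $1$, it has order $(a/N)^{1/3}$ as $N\to\infty$, and so tends to zero.

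The same springs show that the threshold in Theorem 5 cannot be removed. Appendix B shows that $\Gamma_N(V)\gtrsim NV$ for them once $V$ exceeds a constant.

## VI. Conclusions

A chain of identical masses with symmetric hardening or softening springs has been studied, for disturbances below a threshold independent of its length. The worst RMS drift for a peak ground velocity $V$ has been shown to have exact order $\min\{NV,V^{1/p}\}$. For a cubic leading nonlinearity, the RMS drift has also been bounded linearly by the peak ground displacement, uniformly in $N$. The constants have not been optimised, and the velocity bound necessarily deteriorates as the spring approaches a linear one. Instantaneous peak drifts, asymmetric or hysteretic springs, and Theorem 6 for $p>3$ are not covered.

## Appendix A: Proof of Theorem 2

We begin with a family of pairs. Let $\lambda=\sqrt{f'}$, with limit $\lambda_\infty$, and set
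$$y=\int_0^u\lambda,\qquad w=v+y,\qquad z=v-y.$$
These changes of variables are bi-Lipschitz. Regard $\lambda$ as a function of $y$, and put
$$g=\tfrac12\ln(\lambda/\lambda_\infty),\qquad \kappa=\frac{dg}{dy}=\frac{f''}{4\lambda^3},\qquad \vartheta=\int_{\mathbb R}|\kappa|\,dy<\infty .$$
Then $g(\pm\infty)=0$ and $|g|\le\vartheta$. Write
$$\eta=\lambda^{-1/2}(A+B),\qquad\psi=\lambda^{1/2}(A-B).$$
Equations (1) become $A_y-A_v=\kappa B$ and $B_y+B_v=\kappa A$, and
$$[\Pi,\Pi^*]=2(BA^*-AB^*). \tag{14}$$

Let $\alpha$ be continuous, and bounded on each half-line $(-\infty,w]$. In the variables $(y,w)$, consider
$$\begin{aligned}A(y,w)&=\alpha(w)+\int_{-\infty}^y\kappa(t)B(t,w)\,dt,\\ B(y,w)&=\int_{-\infty}^y\kappa(t)A\big(t,w-2(y-t)\big)\,dt .\end{aligned}\tag{15}$$
Picard iteration gives a continuous solution, unique among those bounded when $w$ is bounded above, and
$$|A(y,w)|+|B(y,w)|\le e^{\vartheta}\sup_{\xi\le w}|\alpha(\xi)|. \tag{16}$$
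An extra term in the second equation changes the solution at $(y,w)$ by at most $e^\vartheta$ times its supremum norm on $\mathbb R\times(-\infty,w]$.

Suppose $\alpha$ vanishes on $(-\infty,0]$ and has a Lipschitz derivative. Then (15) defines a quadratic pair $\Pi[\alpha]$ that vanishes for $w\le0$. To see this, note that (15) commutes with translations in $w$. Hence $(A_v,B_v)$ is the solution for $\alpha'$, and by (16) it is Lipschitz in $v$, uniformly in $y$. Since $(\eta_v,\psi_v)$ satisfies (1) in the sense of distributions, it is also Lipschitz in $u$. Finally, $\nabla\eta=(\psi_v,\eta_v)$.

The next lemma provides the pairs used at large amplitudes.

**Lemma 1.** Let $\alpha_L(w)=w^2e^{-L/w}$ for $w>0$, and $\alpha_L(w)=0$ otherwise. For a sufficiently large fixed $L$:

1. The pair $\Pi[\alpha_L]$ satisfies $\eta\asymp\psi\asymp\alpha_L(w)$.
2. Let $\Pi_1=(\eta_1,\psi_1)=(v+u,f(u)+v)$. For each $\rho>0$ there is $c_\rho>0$ such that, on the line $z=0$,
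$$\operatorname{sgn}(\beta)\big[\Pi_1,\Pi[\alpha_L(\cdot-\rho)]\big]\ge c_\rho\,\alpha_L(w-\rho).$$

*Proof.* Put $M=L/w$. Then $\alpha_L''=(2+2M+M^2)e^{-M}$ is positive, increasing in $w$, and at most $2$. Let $\alpha$ be either $\alpha_L$ or $\alpha_L'$. Both are increasing and convex, and satisfy $\alpha'/\alpha\le(2+M)/w$. We claim that
$$A\pm B\ge\tfrac12e^{-\vartheta}\alpha(w). \tag{17}$$
Together with (16), this proves part 1.

*Large $M$.* For the profile $e^{kw}$ with $k>0$, the solution of (15) has $A\pm B=e^{kw}X_\pm(y)$, where
$$X_\pm'=\pm\kappa X_\pm+k(X_\mp-X_\pm),\qquad X_\pm(-\infty)=1 .$$
While it is positive, the smaller of $X_\pm$ has logarithmic derivative at least $-|\kappa|$. Hence $X_\pm\ge e^{-\vartheta}$.

Take $k=M/w$. The ratio $\alpha(w-t/k)/\alpha(w)$ depends only on $t$ and $M$, and tends to $e^{-t}$ as $M\to\infty$. The convergence is uniform for $t\ge0$, because the ratio is nonnegative and nonincreasing in $t$. Apply (16) to the difference between $\alpha(\xi)$ and $\alpha(w)e^{k(\xi-w)}$. This gives (17) for $M\ge M_0$, where $M_0$ is independent of $L$ and may be taken as large as we please.

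*Bounded $M$.* Let $M\le M_0$. Then $w\ge L/M_0$, so $\alpha'/\alpha\to0$ uniformly as $L\to\infty$. The functions $\alpha(w)\cosh g(y)$ and $\alpha(w)\sinh g(y)$ satisfy the first equation of (15) exactly. Integration by parts shows that their error in the second is at most
$$2\int_{-\infty}^y|\sinh g(t)|\,\alpha'\big(w-2(y-t)\big)\,dt.$$
For each $\tau>0$, the set where $|\sinh g|>\tau$ has finite length. The error is therefore at most $\tau\alpha(w)+C_\tau\alpha'(w)$, which is nondecreasing in $w$. Hence, as $L\to\infty$,
$$A=\alpha(w)(\cosh g+o(1)),\qquad B=\alpha(w)(\sinh g+o(1)), \tag{18}$$
uniformly in $y$ and in $w\ge L/M_0$. This completes the proof of (17).

For part 2, let $(\eta,\psi)$ be the shifted pair, and restrict everything to $z=0$, $w>0$. Along this line, (1) gives $d\psi=\lambda\,d\eta$ and $d\psi_1=\lambda\,d\eta_1$. Integration by parts yields
$$\eta_1\psi-\eta\psi_1=\int_0^w\big(\eta(w)\eta_1(\xi)-\eta_1(w)\eta(\xi)\big)\,d\lambda(\xi/2). \tag{19}$$

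We show that $\eta/\eta_1$ is nondecreasing. It vanishes for $w\le\rho$. For $w>\rho$,
$$\frac{d\ln\eta}{dw}=\frac{A_v}{A+B},\qquad \frac{d\eta_1}{dw}=\frac{1+1/\lambda}2 .$$
Thus $w\,d\ln\eta_1/dw$ is bounded, and tends to $1$ as $w\to\infty$. If $L/(w-\rho)\ge M_0$, then (16) and (17) give
$$w\,d\ln\eta/dw\ge\tfrac12e^{-2\vartheta}M_0,$$
which suffices for large $M_0$. Otherwise $w\ge L/M_0$, so $g(w/2)\to0$ as $L\to\infty$. Then (18) gives $w\,d\ln\eta/dw\ge2-o(1)$, which suffices for large $L$, uniformly in $\rho$.

The integrand in (19) is therefore nonnegative. It equals $\eta(w)\eta_1(\xi)$ for $\xi\le\rho$. By Assumption 1, the measure $d\lambda(\xi/2)$ has the sign of $\beta$ and is nonzero on $(0,\rho)$. Since $\eta\asymp\alpha_L(w-\rho)$, part 2 follows. ∎

**Symmetry.** Since $f'$ is even, the maps
$$\mathcal R_u\Pi=(\eta(-u,v),-\psi(-u,v)),\qquad \mathcal R_v\Pi=(\eta(u,-v),-\psi(u,-v))$$
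preserve linear pairs and quadratic pairs. The underlying reflections send $(w,z)$ to $(z,w)$ and to $(-z,-w)$. Each pair splits into four components of definite parity in $u$ and $v$. In each component, both parities of $\psi$ are opposite to those of $\eta$.

Let $\mathcal S$ denote the average of a function over the four points $(\pm u,\pm v)$. Then $\mathcal S[\Pi,\Pi^*]$ is the sum of the four brackets of components in which $\eta$ and $\eta^*$ have opposite parities in both variables. Order each of these couples so that $\eta$ is even in $v$, changing a sign if necessary. Then $\psi$ is odd in $v$, and (b) holds.

Suppose one of the original pairs is odd under $U\mapsto-U$. Then only couples with $\eta$ odd in $u$ remain. For these, $\psi^*$ is odd in $u$, so the first alternative in (c) holds.

**Proof of part 1.** For $2\le n\le p+1$, let $\Pi_n=\Pi[\alpha]$, where $\alpha$ has a Lipschitz derivative, has compact support in $[0,\infty)$, and equals $w^n$ for small $w>0$. These pairs are bounded, by (16).

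For small $w>0$, (15) and (16) give $|B|\le e^\vartheta w^n\int_{y-w/2}^y|\kappa|$. Hence
$$A=w^n(1+o(1)),\qquad B=o(w^n)\qquad(w\downarrow0), \tag{20}$$
uniformly in $y$. By Lemma 1, for large $K$ the pair $\Pi_n+K\Pi[\alpha_L]$ has $\psi\asymp\min\{w^n,w^2\}$ for $w>0$, and $\psi=0$ otherwise. One of its parity components has second entry $\mathcal S\psi\asymp m_n(U)$, as required.

**Proof of part 2.** We obtain positivity first near the origin, then on the axes of the $(w,z)$-plane, and then everywhere.

*Near the origin.* At fixed $z$ we have $\partial B/\partial w=\kappa A/2$, where
$$\kappa=\gamma(w-z)^{p-2}+o(|U|^{p-2}),\qquad\gamma=2^{-p}p(p-1)\beta .$$
For $\Pi_2$, $A$ is given by (20), and $B=0$ on $w=0$. For $\Pi_1$, we have $A=w+o(|U|)$. Using $y=u+\frac12\beta u^p+o(|u|^p)$, we also find $B=2^{-p-1}\beta z^p+o(|z|^p)$ on $w=0$.

Integrating in $w$ and using (14) gives, for $w>0$,
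$$[\Pi_1,\Pi_2]=\gamma\int_0^w(\xi-z)^{p-2}w\xi(w-\xi)\,d\xi+2^{-p}\beta w^2z^p+o(|U|^{p+2}).$$
The polynomial on the right is a combination of the monomials $w^{p+2-n}z^n$, $0\le n\le p$. For even $n$, the coefficient is zero or has the sign of $\beta$. For $n=0$ it is nonzero.

The terms with odd $n$ can be cancelled. Let $\tilde\Pi_1=(v-u,f(u)-v)$, and let $\tilde\Pi_n=\mathcal R_u\Pi_n-\mathcal R_v\Pi_n$ for odd $n$ with $3\le n\le p$. Each $\tilde\Pi_n$ is odd under $U\mapsto-U$, with $A=o(|U|^n)$ and $B=z^n+o(|U|^n)$. Hence, for $w>0$,
$$[\tilde\Pi_n,\Pi_{p+2-n}]=2w^{p+2-n}z^n+o(|U|^{p+2}).$$

All these brackets vanish for $w\le0$. Subtract suitable multiples of them from $[\Pi_1,\Pi_2]$, multiply by $\operatorname{sgn}\beta$, and apply $\mathcal S$. The resulting function $P_0$ satisfies, for some $\rho>0$,
$$P_0\gtrsim|U|^{p+2}\quad\text{when }\max\{|w|,|z|\}\le2\rho .$$
Also $|P_0|\lesssim1+|U|$ everywhere, because the quadratic pairs used are bounded.

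*On the axes.* Let
$$P_1=P_0+K_1\operatorname{sgn}(\beta)\,\mathcal S\big[\Pi_1,\Pi[\alpha_L(\cdot-\rho)]\big].$$
Then $P_1=P_0$ when $\max\{|w|,|z|\}\le\rho$. By Lemma 1, on $z=0$ the added term is nonnegative, and is at least a constant times $K_1w^2$ for $|w|\ge2\rho$. Fix $K_1$ so large that $P_1\gtrsim w^2$ for $z=0$, $|w|\ge\rho$.

Every bracket used so far involves either a linear and a quadratic pair, or two bounded quadratic pairs. Hence $|\nabla P_1|\lesssim|U|^2$. So there are positive constants $c_2,c_3$ with
$$P_1\ge(c_2-c_3|z|)w^2\qquad\text{for }|w|\ge\max\{\rho,|z|\}. \tag{21}$$

*Everywhere.* Let $\hat\Pi=(\mathcal R_u+\mathcal R_v)\Pi[\alpha_L]$. By Lemma 1, its entries satisfy $\hat\eta\asymp-\hat\psi\asymp\alpha_L(|z|)$. Therefore
$$P_2:=\mathcal S\big[\hat\Pi,\Pi[\alpha_L]\big]\asymp\alpha_L(|w|)\,\alpha_L(|z|).$$
In particular $P_2\ge0$. In the region of (21), $P_2\gtrsim w^2|z|$ whenever $|z|\ge c_2/(2c_3)$. For large $K_2$, it follows that $P_1+K_2P_2\ge\frac12c_2w^2$ throughout that region. By symmetry in $w$ and $z$,
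$$P_1+K_2P_2\gtrsim m_{p+2}\quad\text{on }\mathbb R^2 .$$

It remains to check (a)–(c). Property (a) holds by construction, and (b) was arranged above. Each bracket defining $P_1$ contains a pair that is odd under $U\mapsto-U$, which gives the first alternative in (c). The components in $P_2$ are quadratic and are $O(\alpha_L(|w|)+\alpha_L(|z|))=O(m_{p+1})$, which gives the second. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 5

Let $\phi=\pi/(2N+1)$, $\nu=2\sin(\phi/2)$ and $\chi_i=\cos((i-\frac12)\phi)$. Then $\chi_0=\chi_1$, $\chi_{N+1}=0$, and the second difference of $\chi$ is $-\nu^2\chi$. By (2), the modal coordinate $Z=\sum_i\chi_i\delta_i$ satisfies
$$(1+b\nu^2)\ddot Z+c\nu^2\dot Z+\nu^2Z=-\nu^2\sum_i\chi_i\big(f(\delta_i)-\delta_i\big)-\chi_1\ddot x_0 . \tag{22}$$

Put $\omega=\nu/\sqrt{1+b\nu^2}$. Choose $x_0$ with $|\dot x_0|\le V$ and $\dot x_0=V\cos\omega t$ for $t\ge1$, and let $Y=\max_i\|\delta_i\|_{[N]}$. The right side of (22) is bounded, by Theorem 4 in the nonlinear case and trivially in the linear case. So $Z$ and $\dot Z$ are bounded.

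Multiply (22) by $\sin\omega t$, average over $[0,T]$, and integrate by parts. As $T\to\infty$, the first and third terms on the left cancel. Since $\omega\asymp\nu\asymp1/N$ and $\chi_1\ge\sqrt3/2$,
$$V\lesssim\limsup_{T\to\infty}\langle|f(u)-u|\rangle+Y/N. \tag{23}$$
For linear $f$ this gives $Y\gtrsim NV$.

Under Assumption 1, take $\varepsilon$ from (13). For every $K>0$,
$$|f(u)-u|\lesssim\min\{|u|^p,|u|\}\le(K\varepsilon)^{p-2}u^2+\frac{m_{p+1}(U)}{K\varepsilon}.$$
By (11), (23) and $\Lambda/\varepsilon=V/\theta$,
$$V\lesssim(K\varepsilon)^{p-2}Y^2+\frac V{\theta K}+\frac YN .$$
A large constant $K$ absorbs the middle term. Then $\varepsilon^p+\varepsilon/N\lesssim\varepsilon^{p-2}Y^2+Y/N$, which forces $Y\gtrsim\varepsilon$. ∎

For the springs of Section V-D, $f(u)-ku$ is bounded. Rewrite (22) with $k\nu^2Z$ on the left and $f(\delta_i)-k\delta_i$ on the right, and multiply $\omega$ by $\sqrt k$. The right side is now bounded for every $V$, and the same argument gives $V\lesssim1+Y/N$. Hence $Y\gtrsim NV$ once $V$ exceeds a constant.

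## Appendix C: Proof of Theorem 6

We subtract the linear response to the high-frequency part of $x_0$, and apply Theorem 4 to the remainder. The *peak gain* of a transfer function is the total variation of its impulse response, regarded as a measure.

**Lemma 2.** Let $0<\Omega\le1$ and $\|x_0\|_\infty\le a$. Let $\xi_i$ be the intermass displacements of the linear chain, $f(u)=u$, driven by $x_0$ filtered through $s^2/(s+\Omega)^2$. Then
$$\|\xi_i\|_\infty\lesssim a\Big(\Theta(i)+\frac1{N\Omega}\Big),\qquad \Theta(n):=\min\{n^{-1/2},\ \Omega^{-2}n^{-3/2}\}.$$

*Proof.* Let $h=s^2/(1+cs+bs^2)$. For $\operatorname{Re}s>0$, let $\zeta$ be the root of $\zeta^2-(h+2)\zeta+1=0$ with $|\zeta|<1$, and put $\mu_n=(1-\zeta)\zeta^{n-1}$. By [3, Section V-B], the transfer function from the movable point to $-\xi_i$ is
$$\mu_i\frac{1-\zeta^{2(N-i+1)}}{1+\zeta^{2N+1}}=\sum_{l\ge0}(-1)^l\big(\mu_{i+l(2N+1)}-\mu_{2N+2-i+l(2N+1)}\big). \tag{24}$$

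We claim that $G=\mu_n\,(s/(s+1))^k$ has peak gain $O(n^{-(1+k)/2})$ for $k=0$ and $k=2$.

Near $s=0$, $\zeta$ extends analytically, with
$$\ln\zeta=-2\operatorname{arsinh}\frac{s}{2\sqrt{1+cs+bs^2}}=-s+\frac c2s^2+O(s^3).$$
For $\omega\ne0$, $h(j\omega)$ is nonreal, so $\zeta$ is analytic at $j\omega$ and $|\zeta(j\omega)|<1$. It is also analytic at $s=\infty$, with $0\le\zeta(\infty)<1$. Consequently there are $c_4>0$ and $\zeta_0\in(0,1)$ such that, for $s=j\omega$,
$$|\zeta|\le e^{-c_4\omega^2},\qquad|1-\zeta|+\Big|\frac d{d\omega}(e^{j\omega}\zeta)\Big|\lesssim|\omega|\qquad(|\omega|\le1),$$
$$|\zeta|\le\zeta_0,\qquad|\zeta-\zeta(\infty)|+\Big|\frac{d\zeta}{d\omega}\Big|\lesssim\frac1{|\omega|}\qquad(|\omega|\ge1).$$

Let $\tilde G(\omega)=e^{j(n-1)\omega}(G(j\omega)-G(\infty))$. Apart from terms of size $O(n^2\zeta_0^n/(1+|\omega|))$,
$$|\tilde G|\lesssim|\omega|^{1+k}e^{-c_4n\omega^2},\qquad|\tilde G'|\lesssim|\omega|^k(1+n\omega^2)e^{-c_4n\omega^2}.$$
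Thus $\|\tilde G\|_{L^2}\lesssim n^{-k/2-3/4}$ and $\|\tilde G'\|_{L^2}\lesssim n^{-k/2-1/4}$. The Carlson–Beurling inequality bounds the $L^1$-norm of the inverse Fourier transform of $\tilde G$ by a constant times $(\|\tilde G\|_{L^2}\|\tilde G'\|_{L^2})^{1/2}$. A time shift does not change this norm, and $|G(\infty)|\le\zeta_0^{n-1}$. This proves the claim.

The peak gains of $s^2/(s+\Omega)^2$ and $(s+1)^2/(s+\Omega)^2$ are at most $4$ and $\Omega^{-2}$. Hence $\mu_ns^2/(s+\Omega)^2$ has peak gain $O(\Theta(n))$. The sum of $\Theta$ over the indices in (24) is at most
$$\Theta(i)+2\sum_{l\ge1}\Theta(lN)\le\Theta(i)+\frac2N\int_0^\infty\Theta=\Theta(i)+\frac8{N\Omega}.\qquad∎$$

*Proof of Theorem 6.* Let $a=\|x_0\|_\infty\in(0,\frac12]$. For a constant $K\ge1$ to be chosen, set
$$\Omega=\min\{1,\ K(a^2+1/N)\},\qquad\varepsilon=6Ka/\theta .$$
Then $N\Omega\ge1$, $\Omega\ge a^2$ and $a^2/(N\Omega^2)\le a^2+K^{-2}$. Also $\sum_{n\ge1}\Theta(n)^2\lesssim1+\ln(1/\Omega)$. Lemma 2 therefore gives, with constants independent of $K$,
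$$\|\xi_i\|_\infty\lesssim a,\qquad\sum_i\|\xi_i\|_\infty^2\lesssim a^2\ln(1/a)+K^{-2}. \tag{25}$$

Subtract the linear motion from the solution of (2). The difference satisfies (3), with $u_i=\delta_i-\xi_i$ and
$$r_i=f(u_i+\xi_i)-f(u_i)-\xi_i .$$
Its input $v_0$ is $x_0$ filtered through
$$s\Big(1-\frac{s^2}{(s+\Omega)^2}\Big)=\Omega\,\frac s{s+\Omega}\,\frac{2s+\Omega}{s+\Omega},$$
which has peak gain at most $6\Omega$. Since $\varepsilon\ge a$,
$$|v_0|\le6Ka(a^2+1/N)\le\theta(\varepsilon^3+\varepsilon/N).$$

Because $p=3$, we have $|f'(u)-1|\lesssim\min\{u^2,1\}$. Hence
$$r_i^2\lesssim\xi_i^2\big(\min\{u_i^4,1\}+\xi_i^4\big)\lesssim\|\xi_i\|_\infty^2\big(m_4(U_i)+\varepsilon^4\big),$$
again with constants independent of $K$.

Choose $K$ large, and then $a_0$ small. By (25), all the hypotheses of Theorem 4 then hold whenever $a\le a_0$, for every $N$. Therefore
$$\|\delta_i\|_{[N]}\le\|u_i\|_{[N]}+\|\xi_i\|_\infty\lesssim\varepsilon+a\lesssim a .\qquad∎$$

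## References

[1] P. Seiler, A. Pant, and J. K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Automat. Contr.*, vol. 49, no. 10, 2004.

[2] P. Barooah and J. P. Hespanha, "Error amplification and disturbance propagation in vehicle strings with decentralized linear control," in *Proc. 44th IEEE Conf. Decision Control*, 2005.

[3] K. Yamamoto and M. C. Smith, "Bounded disturbance amplification for mass chains with passive interconnection," *IEEE Trans. Automat. Contr.*, vol. 61, no. 6, 2016; arXiv:2212.12696.

[4] R. Pates and K. Yamamoto, "Scale free bounds on the amplification of disturbances in mass chains," in *Proc. Amer. Control Conf.*, 2018; arXiv:1802.07040.

[5] H. Hao and P. Barooah, "Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances," arXiv:1108.1409.

[6] J. Monteil, G. Russo, and R. Shorten, "On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems," arXiv:1801.07564.

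[7] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

[8] W. Chester, "Resonant oscillations in closed tubes," *J. Fluid Mech.*, vol. 18, 1964.

[9] W. D. Collins, "Forced oscillations of systems governed by one-dimensional non-linear wave equations," *Quart. J. Mech. Appl. Math.*, vol. 24, 1971.

[10] B. R. Seymour and M. P. Mortell, "Nonlinear resonant oscillations in open tubes," *J. Fluid Mech.*, vol. 60, 1973.

[11] V. G. Andreev, T. B. Krit, and O. A. Sapozhnikov, "Shear waves in a resonator with cubic nonlinearity," *Acoust. Phys.*, vol. 57, no. 6, 2011.

[12] J. Glimm and P. D. Lax, *Decay of Solutions of Systems of Nonlinear Hyperbolic Conservation Laws*, Mem. Amer. Math. Soc., no. 101, 1970.

[13] G.-Q. Chen and H. Frid, "Decay of entropy solutions of nonlinear conservation laws," *Arch. Rational Mech. Anal.*, vol. 146, 1999.

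[14] L. Tartar, "Compensated compactness and applications to partial differential equations," in *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium*, vol. IV. Pitman, 1979.

[15] R. J. DiPerna, "Convergence of approximate solutions to conservation laws," *Arch. Rational Mech. Anal.*, vol. 82, 1983; and "Compensated compactness and general systems of conservation laws," *Trans. Amer. Math. Soc.*, vol. 292, 1985.

[16] F. Golse and B. Perthame, "Optimal regularizing effect for scalar conservation laws," *Rev. Mat. Iberoam.*, vol. 29, 2013.

[17] Ya. I. Kanel', "On a model system of equations of one-dimensional gas motion," *Differential Equations*, vol. 4, 1968.
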